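# A Zero–One Law for Program Size Restrictions in Computational Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learns a function or a language in the limit if its conjectures stabilize to a correct program. Many ways of requiring this final program to be succinct have been proposed, and their inferring power has repeatedly been found to depend on the programming system. We ask whether any size restriction escapes this dependence.

We call a *size restriction* any rule, computable or not, that selects the permitted programs from the set of correct ones. Suppose the rule always permits the minimal program, or can be effectively verified. We show that its inferring power is the same in all acceptable programming systems only if it costs no inferring power at all. This holds for functions and for languages. For rules that permit the minimal program, three fixed Kolmogorov numberings suffice as a test.

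It follows that a system-independent size bound must compute $\emptyset''$. It also follows that an r.e. set of permitted ranks is system independent exactly when it is cofinite or hypersimple. Finally, we answer a question of Jain and Sharma. In every acceptable system, identification of the $h$-th minimal program, taken over all recursive $h$, is strictly weaker than nearly minimal identification.

## 1 Introduction

In Gold's model [9], a learner receives more and more data about an unknown target and responds with a sequence of programs. It succeeds if the sequence settles on a program for the target. The target may be a recursive function, given by its graph, or a recursively enumerable (r.e.) language, given by a text. The collections of classes learnable in these two ways are called **Ex** and **TxtEx**. Neither depends on the acceptable programming system in which the conjectures are read.

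### 1.1 Succinctness and the Programming System

Matters change when the final program has to be small. Freivalds [6] showed that the power of identification by minimal programs depends on the system. The same is true if the final program may exceed the minimum by a fixed recursive function $h$. Kinber [12] found a similar dependence for identification of the $i$-th smallest program. Jain and Sharma [10] extended these results to variable ranks and to languages. Kolmogorov numberings, into which all systems translate with linear overhead, were studied from this point of view in [7, 8].

There is a well-known way to obtain independence. The criterion **Mex** of Freivalds [6] and Chen [5] lets the bound $h$ be chosen anew for each class. Ambainis, Case, Jain and Suraj [1] do the same with limiting recursive bounds. Such a criterion is a union of infinitely many restrictions. It does not say, of a given correct program, whether that program is succinct.

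### 1.2 Motivation for a General Notion of Size Restriction

Each of the dependence results above concerns a particular kind of restriction. Jain and Sharma [10, Section 8] suggest that the dependence may be a basic feature of learning. But examples leave open the possibility that some better definition of succinctness has been overlooked. It might combine size with rank, use a noncomputable bound, or take running time into account. We therefore ask the following question, which to our knowledge has not been studied.

> Is there any standard of succinctness that limits what can be learned, and limits it in the same way in every programming system?

As in [6, 10], the size of a program is its index. A rule that speaks only of sizes can thus consult the set of indices of the correct programs, and nothing else. We consider all such rules.

### 1.3 Summary of Results

The answer is negative for every rule that permits the minimal program and for every effectively verifiable rule (Theorems 11–13). Some hypothesis of this kind is needed (Proposition 16). For functions, the first case extends to rules that also consult running times (Corollary 17).

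Since the rule need not be effective, we cannot diagonalize against it. We show instead that independence allows a learner to dispense with a supplied program for the target, one digit at a time (Theorem 9).

We then examine when the costless case occurs for arbitrary size bounds and for r.e. sets of ranks (Theorems 19 and 20). We also show that no single rule, in any single system, has the power of **Mex** (Theorem 21). This leads to the solution of the open question at the end of Section 6 of [10] (Corollary 24).

Sections 2 and 3 contain notation and definitions. The zero–one law is proved in Sections 4 and 5 and applied in Sections 6 and 7.

## 2 Notation

For unexplained recursion theory see Rogers [13]. We write $N=\{0,1,2,\ldots\}$ and $N^+=N-\{0\}$. Intervals are intervals of integers, $\langle\cdot,\cdot\rangle$ is a pairing function, and $\subset$ is proper containment. $\mathcal R^+$ is the class of recursive functions with positive values. $K$ is the halting set.

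A *numbering* is a uniformly partial recursive sequence $\psi_0,\psi_1,\ldots$. It is an *acceptable programming system* if for each numbering $\eta$ there is a recursive translator $r$ with $\psi_{r(x)}=\eta_x$ for all $x$. It is a *Kolmogorov numbering* if $r$ can always be chosen linearly bounded.

The letter $\psi$ ranges over acceptable systems, and $\varphi$ is a fixed Kolmogorov numbering. $W^\psi_x$ is the domain of $\psi_x$, and $W^{\psi,s}_x$ is the finite part of it enumerated in $s$ steps.

We use three standard facts.

**(F1)** Each $\psi$ has a recursive function $\mathrm{pad}$, strictly increasing in its second argument, with $\psi_{\mathrm{pad}(x,n)}=\psi_x$.

**(F2)** Let $Q$ be a $\Pi_2$ predicate. From $z$ and $x$ one can compute a program that computes $\psi_x$ if $Q(z)$ holds, and a finite restriction of $\psi_x$ otherwise.

**(F3)** If $g$ is recursive, then $x\mapsto\lim_s g(x,s)$ is partial $K$-recursive. Conversely, every partial $K$-recursive function agrees on its domain with such a limit.

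## 3 Preliminaries

### 3.1 Learning Machines

We treat two settings together.

- In the *function setting*, a *target* is a recursive function $f$. Its only *presentation* is the sequence $f(0),f(1),\ldots$. Its *index set* is $I_\psi(f)=\{x\mid\psi_x=f\}$.
- In the *language setting*, a target is an r.e. set $L$. A presentation is a text, that is, a listing of exactly the members of $L$, with pauses allowed. The index set is $I_\psi(L)=\{x\mid W^\psi_x=L\}$.

Members of $I_\psi(t)$ are the $\psi$-*programs for* $t$. Two programs are *equivalent* if they compute the same partial function or, in the language setting, have the same domain. Equivalence is a $\Pi_2$ relation.

A *learning machine* is a total recursive map from finite data sequences to $N$. It *identifies* $t$ in $\psi$ if it converges to a member of $I_\psi(t)$ on every presentation of $t$. We write $\mathbf E$ for the collection of classes identified by some machine. Thus $\mathbf E$ is **Ex** or **TxtEx**, according to the setting.

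*Every statement below is asserted in both settings unless one is named.* In the language setting, names of criteria are to be read with the prefix **Txt**.

Fix an effective list $\mathbf M_0,\mathbf M_1,\ldots$ of learning machines with the following property. For each machine $\mathbf M$, some $\mathbf M_e$ converges to the same program as $\mathbf M$ on every presentation on which $\mathbf M$ converges. Such a list is obtained by delayed simulation of all algorithms.

By a theorem of Blum and Blum [2], every class in $\mathbf E$ has an *order independent* machine. This is a machine whose final program on each member of the class is the same for all presentations.

A program $x$ effectively generates finite sequences $\sigma_x^0\subseteq\sigma_x^1\subseteq\cdots$ whose union is a presentation of $t$ whenever $x$ is a program for $t$. We say that $\mathbf M$ *converges to $j$ on $x$* if $\mathbf M(\sigma^s_x)=j$ for almost all $s$. This is a $\Sigma_2$ condition.

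### 3.2 Restrictions on the Final Program

We first describe an arbitrary demand on the final program within one system.

**Definition 1** A *$\psi$-selection* $P$ assigns to every target $t$ a nonempty set $P(t)\subseteq I_\psi(t)$.

(a) $\mathbf M$ *$P$-identifies* $t$ if it converges to a member of $P(t)$ on every presentation of $t$.

(b) $[P]$ is the collection of classes whose members are all $P$-identified by a single machine.

Clearly $[P]\subseteq\mathbf E$, and $[P]$ is closed under subclasses.

**Lemma 2** *If $\mathcal T\in\mathbf E$, $\mathcal F$ is finite, and $\mathcal T-\mathcal F\in[P]$, then $\mathcal T\in[P]$.*

Proof of Lemma 2: Let $\mathbf M$ be order independent for $\mathcal T$. For each $t\in\mathcal F\cap\mathcal T$, store the final program of $\mathbf M$ on $t$ together with a member of $P(t)$. When the current conjecture of $\mathbf M$ is a stored one, output the associated member of $P(t)$. Otherwise follow a machine that $P$-identifies $\mathcal T-\mathcal F$. This works because distinct targets have distinct final programs. ∎

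A size restriction produces a selection in every system.

**Definition 3** A *size restriction* is a map $\Omega$ that assigns to each $I\subseteq N$ a set $\Omega(I)\subseteq I$. We require that $\Omega(I)\neq\emptyset$ whenever $I$ is the index set of a target in some acceptable system.

(a) The *power* of $\Omega$ in $\psi$ is $\Omega\text{-}\mathbf E_\psi=[P]$, where $P(t)=\Omega(I_\psi(t))$.

(b) $\Omega$ is *independent* if $\Omega\text{-}\mathbf E_\psi$ is the same for all $\psi$.

(c) $\Omega$ is *vacuous* if $\Omega\text{-}\mathbf E_\psi=\mathbf E$ for all $\psi$.

No effectiveness or definability is assumed in Definition 3.

**Definition 4** (a) $\Omega$ *permits minimal programs* if $\min(I)\in\Omega(I)$ for all nonempty $I$.

(b) $\Omega$ is *verifiable* if there is an oracle machine that, for all $I$ and $j$, halts with oracle $I$ and input $j$ exactly when $j\in\Omega(I)$.

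The *rank* of $j\in I$ is $\mathrm{card}(I\cap[0,j])$. With $m=\min(I)$, the criteria of [10] arise as follows.

| Criterion | $j\in I$ is permitted when | Assumption on $h$ |
|---|---|---|
| $\mathbf{Min}_\psi$ | $j=m$ | |
| $h\text{-}\mathbf{Mex}_\psi$ | $j\le h(m)$ | $h(x)\ge x$ |
| $h\text{-}\mathbf{Lemin}_\psi$ | $j$ has rank at most $h(m)$ | $h(x)\ge1$ |
| $h\text{-}\mathbf{Min}_\psi$ | $j$ has rank exactly $h(m)$ | $h(x)\ge1$ |

The first three permit minimal programs, whatever $h$ is. All four are verifiable when $h$ is recursive. **Mex** is the union of $h\text{-}\mathbf{Mex}_\psi$ over recursive $h$. It does not depend on $\psi$ [10, Section 5].

## 4 Removing a Description from the Target

### 4.1 Halved Systems

For $b\in\{0,1\}$ let $d_b(v)=2v+b$, so that $d_b$ appends the binary digit $b$. We apply $d_b$ to a function by composition and to a language by taking its image. We apply it to a class member by member.

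Call a target *ordinary* if it is a function, or a language other than $\emptyset$ and $N$. If $t$ is ordinary, so is $d_bt$.

The systems in the next definition use the programs of $\psi$ with a different convention for reading their output.

**Definition 5** The *halved system* $\psi^b$ is defined as follows.

(a) In the function setting, $\psi^b_x(n)=v$ if $\psi_x(n)=2v+b$. If there is no such $v$, then $\psi^b_x(n)$ is undefined.

(b) In the language setting, $\psi^b_x(n)$ runs $\psi_x(2n+b)$ in parallel with a search for an element of $W^\psi_x$ of parity $1-b$. It returns $\psi_x(2n+b)$ if that computation ends first, and $0$ if the search ends first.

**Lemma 6** (a) *$\psi^b$ is acceptable, and it is a Kolmogorov numbering if $\psi$ is one.*

(b) *$I_{\psi^b}(t)=I_\psi(d_bt)$ for every ordinary $t$.*

(c) *For every $\Omega$ and every class $\mathcal T$ of ordinary targets, $d_b\mathcal T\in\Omega\text{-}\mathbf E_\psi$ implies $\mathcal T\in\Omega\text{-}\mathbf E_{\psi^b}$.*

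Proof of Lemma 6: (a) Let $\eta$ be a numbering. In the function setting put $\eta'_y=d_b\circ\eta_y$. In the language setting put $\eta'_y(2n+b)=\eta_y(n)$, and leave $\eta'_y$ undefined on numbers of the other parity. Any translator of $\eta'$ into $\psi$ is a translator of $\eta$ into $\psi^b$.

(b) For functions this is immediate. For languages, $W^{\psi^b}_x=N$ if $W^\psi_x$ has an element of parity $1-b$. Otherwise $W^\psi_x=d_bW^{\psi^b}_x$. Since $t\ne N$, the assertion follows.

(c) Apply $d_b$ to the incoming data, run a machine for $d_b\mathcal T$, and use (b). ∎

### 4.2 Targets That Carry a Program

For $e,k\in N$ put
$$\tau_{e,k}=d_1^{\,k}\,d_0\,d_1^{\,e}\,d_0 .$$
This map appends the binary string $0\,1^e\,0\,1^k$ to a number. In particular,
$$\tau_{e,k+1}=d_1\tau_{e,k}.$$

Every number equals $\tau_{e,k}(v)$ for exactly one triple $(e,k,v)$. We call $(e,k)$ its *tag*. Let $t$ be ordinary. The first datum in a presentation of $\tau_{e,k}t$ reveals $e$ and $k$, and removing the tags gives a presentation of $t$.

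The *label* of a number $i$ is the tag of $\varphi_i(0)$ in the function setting. In the language setting it is the tag of the first element enumerated in $W^\varphi_i$. If that value or element does not exist, $i$ has no label.

**Definition 7** $\mathcal{SD}=\{\tau_{e,k}t\mid e\in N,\ t\text{ is ordinary},\ k\in I_\varphi(t)\}$.

This is a self-describing class: a single datum yields a correct program. The next lemma uses the construction of Propositions 10 and 14 of [10].

**Lemma 8** *There is a Kolmogorov numbering $\chi$ with $\mathcal{SD}\in\mathbf{Min}_\chi$.*

Proof of Lemma 8: Put $\chi_{2i+1}=\varphi_i$, which makes $\chi$ a Kolmogorov numbering. If $i$ has label $(e,k)$, let program $2i$ compute $\tau_{e,k}\circ\varphi_k$ or, in the language setting, accept $\tau_{e,k}W^\varphi_k$. If $i$ has no label, $\chi_{2i}$ is nowhere defined.

Consider $\tau_{e,k}t\in\mathcal{SD}$. If $2i$ or $2i+1$ is a $\chi$-program for it, then $i$ has label $(e,k)$. Conversely, if $i$ has this label, then $2i$ is a program for it. Its minimal program is therefore $2i$ for the least $i$ with label $(e,k)$. A machine finds this $i$ in the limit. ∎

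We keep this $\chi$ fixed from now on.

### 4.3 The Countdown Theorem

The following theorem is the main step. It concerns one arbitrary selection in one system.

**Theorem 9** *Let $P$ be a $\psi$-selection such that*

(i) *$\mathcal{SD}\in[P]$, and*

(ii) *for each $b\in\{0,1\}$ and each class $\mathcal T$ of ordinary targets, $d_b\mathcal T\in[P]$ implies $\mathcal T\in[P]$.*

*Then $[P]=\mathbf E$.*

Intuitively, (i) gives success when a program for the target is appended in unary, and (ii) removes one digit. The difficulty is that the number of digits is unbounded, while (ii) gives no effective way to obtain the new machine from the old one.

We overcome this by applying (ii) to a class whose members name their own learners. Classes of this kind are used by Case and Kötzing [4] to separate learning criteria. Here such a class lets one application of (ii) serve at every step of a countdown.

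Proof of Theorem 9: Let
$$\mathcal A=\{\tau_{e,k}t\mid e,k\in N,\ t\text{ is ordinary, and }\mathbf M_e\ P\text{-identifies }\tau_{e,k}t\}.$$
Then $\mathcal A\in[P]$, since a machine can read $e$ from the first datum and then follow $\mathbf M_e$. Let
$$\mathcal B=\{\tau_{e,k}t\mid e,k\in N,\ t\text{ is ordinary, and }\tau_{e,k+1}t\in\mathcal A\}.$$
As $d_1\mathcal B\subseteq\mathcal A$, hypothesis (ii) gives a machine $\mathbf M^{\mathcal B}$ that $P$-identifies $\mathcal B$. Hypothesis (i) gives a machine $\mathbf M^{\mathcal{SD}}$ that $P$-identifies $\mathcal{SD}$.

Let $\mathcal T\in\mathbf E$. We must show that $\mathcal T\in[P]$. By Lemma 2 we may assume that all members of $\mathcal T$ are ordinary. Let $\mathbf M$ be an order independent machine that identifies $\mathcal T$ in $\varphi$. Write $i(t)$ for its final program on $t\in\mathcal T$.

begin {Definition of $\mathbf M'(\sigma)$}

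1. If $\sigma$ contains no datum, output $0$ and exit.
2. Let $k$ be the second component of the tag of the first datum in $\sigma$. Let $\bar\sigma$ be $\sigma$ with all tags removed.
3. If $\mathbf M(\bar\sigma)=k$, output $\mathbf M^{\mathcal{SD}}(\sigma)$. Otherwise output $\mathbf M^{\mathcal B}(\sigma)$.

end {Definition of $\mathbf M'(\sigma)$}

Choose $e$ so that $\mathbf M_e$ converges to the same program as $\mathbf M'$ whenever $\mathbf M'$ converges.

**Claim 10** *If $t\in\mathcal T$ and $k\le i(t)$, then $\tau_{e,k}t\in\mathcal A$.*

Proof: Fix $t$ and use downward induction on $k$. By the choice of $e$, it suffices at each step to show that $\mathbf M'$ $P$-identifies $\tau_{e,k}t$.

Let $k=i(t)$. Then $\tau_{e,k}t\in\mathcal{SD}$. On every presentation of this target, the test in step 3 is eventually always true. So $\mathbf M'$ eventually follows $\mathbf M^{\mathcal{SD}}$ and succeeds.

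Let $k<i(t)$. By the induction hypothesis $\tau_{e,k+1}t\in\mathcal A$, so $\tau_{e,k}t\in\mathcal B$. On every presentation of this target, the test in step 3 is eventually always false. So $\mathbf M'$ eventually follows $\mathbf M^{\mathcal B}$ and succeeds. ∎

Taking $k=0$ gives $\tau_{e,0}\mathcal T\subseteq\mathcal A$, and hence $\tau_{e,0}\mathcal T\in[P]$. The map $\tau_{e,0}$ appends a fixed string of $e+2$ digits. Applying (ii) $e+2$ times gives $\mathcal T\in[P]$. ∎

## 5 The Zero–One Law

We begin with restrictions that permit minimal programs. The three Kolmogorov numberings in the next theorem do not depend on the restriction.

**Theorem 11** *Let $\Omega$ permit minimal programs. Then either $\Omega\text{-}\mathbf E_\chi=\mathbf E$, or one of $\Omega\text{-}\mathbf E_{\chi^0}$ and $\Omega\text{-}\mathbf E_{\chi^1}$ contains a class outside $\Omega\text{-}\mathbf E_\chi$. In particular, if $\Omega$ has the same power in all Kolmogorov numberings, that power is $\mathbf E$.*

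Proof of Theorem 11: Suppose both $\Omega\text{-}\mathbf E_{\chi^0}$ and $\Omega\text{-}\mathbf E_{\chi^1}$ are contained in $\Omega\text{-}\mathbf E_\chi$. Apply Theorem 9 to $P(t)=\Omega(I_\chi(t))$. Hypothesis (i) holds by Lemma 8, and hypothesis (ii) by Lemma 6(c). The last assertion follows from Lemma 6(a). ∎

When all acceptable systems are considered, other hypotheses on $\Omega$ will also do. Theorem 12 is the law for function inference, and Theorem 13 is the law for language learning.

**Theorem 12** *In the function setting, suppose that at least one of the following holds:*

(a) *$\Omega$ permits minimal programs;*

(b) *$\Omega$ is verifiable;*

(c) *the class of constant functions belongs to $\Omega\text{-}\mathbf{Ex}_\psi$ for some $\psi$.*

*Then $\Omega$ is independent if and only if it is vacuous.*

**Theorem 13** *In the language setting, suppose that $\Omega$ permits minimal programs or is verifiable. Then $\Omega$ is independent if and only if it is vacuous.*

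Proof of Theorems 12 and 13: A vacuous restriction is independent. Conversely, let $\Omega$ be independent. By Lemma 6(c), hypothesis (ii) of Theorem 9 holds in every system. It therefore suffices to find one system in which the power of $\Omega$ contains $\mathcal{SD}$.

If $\Omega$ permits minimal programs, $\chi$ is such a system. The next two claims cover the other cases.

**Claim 14** *If $\Omega$ is verifiable, then $\mathcal{SD}\in\Omega\text{-}\mathbf E_\psi$ for some $\psi$.*

Proof: Given $n$, search for a number $n'>n$, a set $X\subseteq[n,n')$ and an element $j\in X$ with the following property. The verifying machine, with oracle $X$ and input $j$, halts and asks only questions below $n'$.

The search succeeds. Indeed, putting $n$ nowhere defined programs in front of an acceptable system gives an index set $I$ disjoint from $[0,n)$. The machine halts with oracle $I$ on some $j\in I$. For large $n'$ we may then take $X=I\cap[0,n')$.

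For the triple found, $j\in\Omega(J)$ holds for every $J$ with $J\cap[0,n')=X$.

Starting from $n_0=0$ and iterating, we obtain recursive sequences $n_i$, $X_i\subseteq[n_i,n_{i+1})$ and $j_i\in X_i$. Put $\psi_x=\chi_i$ for $x\in X_i$, and let all other $\psi_x$ be nowhere defined. The map $i\mapsto j_i$ shows that $\psi$ is acceptable.

If an ordinary target $t$ has minimal $\chi$-program $i$, then $I_\psi(t)\cap[0,n_{i+1})=X_i$. Hence $j_i\in\Omega(I_\psi(t))$. Now take the machine of Lemma 8 and replace each conjecture $i$ by $j_i$. ∎

**Claim 15** *If the class of constant functions belongs to $\Omega\text{-}\mathbf{Ex}_\psi$, then $\mathcal{SD}\in\Omega\text{-}\mathbf{Ex}_{\psi'}$ for some acceptable $\psi'$.*

Proof: For $c=\langle e,k\rangle$ let $g_c=\tau_{e,k}\circ\varphi_k$. The total functions among the $g_c$ form $\mathcal{SD}$, and any single value of $g_c$ determines $c$.

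Choose recursive functions $\alpha$ and $\beta$ such that
$$\psi_{\alpha(x)}(n)=g_{\psi_x(n)}(n),\qquad
\psi_{\beta(y)}(n)=\begin{cases}c&\text{if }\psi_y(n)\text{ and }g_c(n)\text{ are defined and equal},\\ \text{undefined}&\text{if there is no such }c.\end{cases}$$
By (F1) we may take $\beta$ strictly increasing, so that its range is recursive. Put $\psi'_{\beta(y)}=\psi_y$, and put $\psi'_x=\psi_{\alpha(x)}$ for $x$ outside the range of $\beta$. Then $\psi'$ is acceptable.

Let $g_c$ be total. For both kinds of $x$, we have $\psi'_x=g_c$ if and only if $\psi_x=\lambda n.c$. Thus $I_{\psi'}(g_c)=I_\psi(\lambda n.c)$. A machine for $\mathcal{SD}$ reads $c$ from the first datum and simulates the given machine on $\lambda n.c$. ∎

This proves both theorems. ∎

The hypotheses cannot simply be dropped. A noneffective rule can be independent because it defeats every machine almost everywhere.

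**Proposition 16** *There is a size restriction whose power in every acceptable system consists of exactly the finite classes.*

Proof of Proposition 16: There are countably many index sets of targets in acceptable systems. List them as $I_0,I_1,\ldots$ without repetition. Also list all pairs $(\psi,\mathbf M)$, and fix a presentation of each target.

Given $n$ and a pair $(\psi,\mathbf M)$, at most one target has $\psi$-index set $I_n$. On its fixed presentation, $\mathbf M$ has at most one final program. Since $I_n$ is infinite, we can choose $j_n\in I_n$ different from the final programs arising in this way from the first $n$ pairs. Put $\Omega(I_n)=\{j_n\}$, and put $\Omega(I)=I$ for all other $I$.

Each pair now succeeds on only finitely many targets. Conversely, finite classes belong to $\mathbf E$, and so belong to every $\Omega\text{-}\mathbf E_\psi$ by Lemma 2. ∎

Halving does not change the computations of the correct programs. For functions we may therefore let the rule see running times as well. Let $\Psi$ be a Blum complexity measure [3] for $\psi$. A *size and time restriction* selects a nonempty subset of $I_\psi(f)$ as a function of the set $\{(x,\Psi_x)\mid x\in I_\psi(f)\}$.

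**Corollary 17** *Suppose a size and time restriction always permits the minimal program and has the same power for all Kolmogorov numberings and all Blum measures. Then that power is $\mathbf{Ex}$.*

Proof of Corollary 17: Let $\Psi$ be a Blum measure for $\chi$. Let $\Psi^b_x$ be the restriction of $\Psi_x$ to the domain of $\chi^b_x$. This is a Blum measure for $\chi^b$. Indeed, once $\Psi_x(n)=s$ has been verified, the parity of $\chi_x(n)$ can be computed.

The set of pairs attached to $f$ in $(\chi^b,\Psi^b)$ equals the set attached to $d_bf$ in $(\chi,\Psi)$. So the proofs of Lemma 6(c) and Theorem 11 apply unchanged. ∎

## 6 Noncomputable Bounds and Sets of Ranks

The zero–one law reduces questions about independence to questions about vacuity. We consider two families for which the answer is informative.

### 6.1 Arbitrary Size Bounds

Let $\mathcal Z$ be the class of functions that are zero almost everywhere. In the language setting, let $\mathcal Z$ be the class of their graphs. Then $\mathcal Z\in\mathbf E$.

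Kinber [11] showed that recursive size bounds reduce inferring power, and limiting recursive bounds are treated in [1]. The next lemma uses a cancellation argument of the familiar kind to treat arbitrary bounds.

**Lemma 18** *If $\mathcal Z\in h\text{-}\mathbf{Mex}_\varphi$ or $\mathcal Z\in h\text{-}\mathbf{Lemin}_\varphi$, then $\emptyset''\le_T h$. In particular, $\mathbf{Mex}\subset\mathbf E$.*

Proof of Lemma 18: Put $H_0(p)=\max\{\mathrm{pad}(m,h(m))\mid m\le p\}$. Under either criterion, the final program on a member of $\mathcal Z$ is at most $H_0(p)$ for every program $p$ for that member.

In the function setting let $H=H_0$. In the language setting choose recursive $v$ and $u$ that convert, respectively, a program for a function into a grammar for its graph, and a grammar for a graph into a program. Then let $H(p)=\max\{u(y)\mid y\le H_0(v(p))\}$.

In both settings we obtain $H\le_T h$ and a *function* learning machine $\mathbf M$ with the following property. It identifies every almost everywhere zero function $f$, with final program at most $H(p)$ for each $p\in I_\varphi(f)$.

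For each $x$ we build a function $f_x$ by finite extensions. Initially the segment $\sigma$ is empty and no program is cancelled. We take $\max(\emptyset)=0$.

begin {Stage $s$}

1. Let $j=\mathbf M(\sigma)$. If $j$ is cancelled or $j>\max(W_x^{\varphi,s})$, append $0$ to $\sigma$ and go to stage $s+1$.
2. Otherwise compute $\varphi_j(|\sigma|)$ in parallel with a search for $l>0$ such that $\mathbf M(\sigma0^l)\ne j$.
3. If the computation ends first, append $\varphi_j(|\sigma|)+1$ and cancel $j$. If the search ends first, append $0^l$. Go to stage $s+1$.

end {Stage $s$}

Step 2 always ends, because $\mathbf M$ identifies $\sigma0^\infty$. Hence $f_x$ is total, and $f_x=\varphi_{p(x)}$ for a recursive function $p$. No cancelled program computes $f_x$.

Suppose $W^\varphi_x$ is finite. Then only finitely many programs are cancelled, so $f_x$ is zero almost everywhere. Thus $\mathbf M$ converges on $f_x$ to a correct program $j$. If $j\le\max(W^\varphi_x)$, a sufficiently late stage would cancel $j$ or force a mind change. Therefore
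$$\max(W^\varphi_x)<j\le H(p(x)).$$

Apply this bound to the r.e. set that contains the halting time of $\varphi_y(y)$, if there is one, and nothing else. It follows that $K\le_T H$.

Moreover, $W^\varphi_x$ is finite exactly when it has no element above $H(p(x))$. This can be decided from $H$ and $K$. The set $\{x\mid W^\varphi_x\text{ is finite}\}$ has degree $\mathbf 0''$, so $\emptyset''\le_T H\le_T h$. ∎

**Theorem 19** (a) *If $h\text{-}\mathbf{Mex}$ or $h\text{-}\mathbf{Lemin}$ has the same power in all Kolmogorov numberings, then $\emptyset''\le_T h$.*

(b) *Every Turing degree above or equal to $\mathbf 0''$ contains an increasing $h$ for which both restrictions are independent.*

Proof of Theorem 19: Part (a) follows from Theorem 11 and Lemma 18.

For (b), let $B\ge_T\emptyset''$. Let $G_0,G_1,\ldots$ be the standard list of partial $K$-recursive functions. Put
$$h_0(x)=x+1+\max\{G_i(y)\mid i,y\le x\text{ and }G_i(y)\text{ is defined}\},\qquad h(x)=2h_0(x)+B(x).$$
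Then $h$ is increasing and $h\equiv_T B$.

Fix $\psi$ and $\mathcal T\in\mathbf E$. Let $\mathbf M$ be an order independent machine that identifies $\mathcal T$ in $\psi$. By (F3), there is an $i$ such that $G_i(x)$ is the final program of $\mathbf M$ on $x$ whenever that exists.

If $t\in\mathcal T$ has minimal program $m\ge i$, its final program is $G_i(m)<h(m)$. The rank of this program is then at most $h(m)$. Only finitely many targets have minimal program below $i$, and Lemma 2 takes care of them. ∎

### 6.2 Sets of Permitted Ranks

For nonempty $A\subseteq N^+$, let $\Omega_A$ permit exactly the programs whose rank belongs to $A$. Kinber's criteria [12] are the cases $A=\{i\}$ and $A=[1,i]$.

Suppose $A$ is r.e. and $N^+-A$ is infinite, with elements $a_0<a_1<\cdots$. Recall that $A$ is *hypersimple* if no recursive $r$ satisfies $a_c\le r(c)$ for all $c$.

**Theorem 20** *Let $A\subseteq N^+$ be nonempty and r.e. Then $\Omega_A$ is independent if and only if $A$ is cofinite or hypersimple.*

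Proof of Theorem 20: $\Omega_A$ is verifiable. By Theorems 12 and 13, it suffices to determine when it is vacuous.

Suppose $A$ is cofinite or hypersimple, and fix $\psi$. For every $i$ there is an $n$ with
$$[\,n+1,\ \mathrm{pad}(i,n)+1\,]\subseteq A.$$
Otherwise $N^+-A$ would be infinite, with $a_0\le\mathrm{pad}(i,0)+1$ and $a_{c+1}\le\mathrm{pad}(i,a_c)+1$. These inequalities give a recursive bound on $a_c$.

Since $A$ is r.e., such an $n$ can be computed from $i$. If $i$ is a program for a target, the rank of $\mathrm{pad}(i,n)$ lies in the displayed interval. So any machine can be made to obey $\Omega_A$ by padding its conjectures. Hence $\Omega_A$ is vacuous.

Now suppose $A$ is neither cofinite nor hypersimple. Choose a recursive $r$ with $a_c\le r(c)$ for all $c$. Put $w(c)=a_c-c-1$. Then $w$ is nonnegative and non-decreasing. The relation $u\le w(c)$ is r.e., since it is equivalent to $\mathrm{card}(A\cap[1,u+c])\ge u$.

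Let $t_*$ be the zero function or the set of even numbers, according to the setting. Put $t_e=\tau_{e,0}t_*$, and fix a presentation of $t_e$ uniformly computable in $e$. We construct a system $\psi$ such that $\{t_e\mid e\in N\}\notin\Omega_A\text{-}\mathbf E_\psi$. This class clearly belongs to $\mathbf E$.

Let $n_0=0$ and $n_{i+1}=n_i+r(n_i)+1$. We define $\psi$ on the blocks $[n_i,n_{i+1})$ by recursion on $i$.

begin {Definition of block $i$}

1. The last program of the block computes $\varphi_i$. {Thus $\psi$ is acceptable.}
2. Let $x=n_i+u-1$, where $1\le u\le r(n_i)$. If $i$ has no label of the form $(e,0)$, then $\psi_x$ is nowhere defined.
3. If $i$ has label $(e,0)$, then $x$ is a program for $t_e$ when both of the following hold, and for a finite part of $t_e$ otherwise:

   (I) $\mathbf M_e$ does not converge to $x$ on the fixed presentation of $t_e$;

   (II) for some $c\le n_i$, at least $c$ of the $\psi$-programs below $n_i$ are programs for $t_e$, and $u\le w(c)$.

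end {Definition of block $i$}

Both conditions are $\Pi_2$, uniformly in $\varphi$-programs for the earlier blocks. By (F2), the construction is effective.

Suppose $\mathbf M_e$ converges on the fixed presentation of $t_e$ to a correct program $j$. By (I), $j$ must be the last program of some block $i$. This $i$ has label $(e,0)$, and (I) holds for all the other programs of the block.

Let $c$ be the exact number of programs for $t_e$ below $n_i$. Since $w$ is non-decreasing, (II) holds exactly when $u\le w(c)$. Also $w(c)\le w(n_i)\le r(n_i)$, so the block contains all these values of $u$. The rank of $j$ is therefore
$$c+w(c)+1=a_c\notin A.$$
Thus each $\mathbf M_e$ fails on $t_e$, and $\Omega_A$ is not vacuous. ∎

## 7 Exact Rank and Nearly Minimal Identification

Theorem 9 shows that the quantifier over bounds in the definition of **Mex** cannot be eliminated. This remains so if we choose the system and let the permitted programs depend on the target in an arbitrary way.

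**Theorem 21** *There is no acceptable $\psi$ and $\psi$-selection $P$ with $[P]=\mathbf{Mex}$.*

Proof of Theorem 21: Suppose $[P]=\mathbf{Mex}$. By Lemma 8, $\mathcal{SD}\in[P]$.

Let $\mathcal T$ be a class of ordinary targets with $d_b\mathcal T\in\mathbf{Mex}$. Then $d_b\mathcal T\in h\text{-}\mathbf{Mex}_\psi$ for some recursive $h$. By Lemma 6, $\mathcal T\in h\text{-}\mathbf{Mex}_{\psi^b}\subseteq\mathbf{Mex}$.

Theorem 9 now gives $\mathbf{Mex}=\mathbf E$, contrary to Lemma 18. ∎

Jain and Sharma [10, Section 6] ask how $\bigcup_h h\text{-}\mathbf{Min}_\psi$ is related to **Mex** for a given $\psi$, and they ask the same for languages. For non-decreasing $h$ they prove $h\text{-}\mathbf{Min}_\psi\subseteq\mathbf{Min}_\psi$, but the union ranges over all recursive $h$. Theorem 21 does not apply to a union directly. We show that in this case a single size bound covers the whole union.

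**Theorem 22** *For every acceptable $\psi$ there is a recursive $D$ such that $h\text{-}\mathbf{Min}_\psi\subseteq D\text{-}\mathbf{Mex}_\psi$ for all $h\in\mathcal R^+$.*

Proof of Theorem 22: Let $Q(e,a,m,z)$ say that there are $j$ and $r$ such that

- $\mathbf M_e$ converges to $j$ on the $\psi$-program $m$,
- $\varphi_a(m)=r$, and
- at least $j+1-r$ of the $\psi$-programs in $[0,j]-\{z\}$ are not equivalent to $m$.

This predicate is $\Sigma_2$. By (F2) and the recursion theorem with parameters, there is a recursive function $q$ with the following property. For $z=q(e,a,m)$, the function $\psi_z$ equals $\psi_m$ if $Q(e,a,m,z)$ fails, and is a finite restriction of $\psi_m$ if it holds. Put
$$D(m)=m+\max\{q(e,a,m)\mid e,a\le m\}.$$

Let $h=\varphi_a\in\mathcal R^+$, and let $\mathbf M_e$ witness $\mathcal T\in h\text{-}\mathbf{Min}_\psi$. By Lemma 2, we may discard the finitely many members of $\mathcal T$ whose minimal program is below $\max\{e,a\}$.

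**Claim 23** *Let $t\in\mathcal T$ be a function or an infinite language. Let $m$ be its minimal program and $j$ its program of rank $h(m)$. Then $j<D(m)$.*

Proof: Let $z=q(e,a,m)$, and suppose $z\le j$. The machine $\mathbf M_e$ converges to $j$ on $m$. Exactly $j+1-h(m)$ programs in $[0,j]$ are not equivalent to $m$. Hence $Q(e,a,m,z)$ holds exactly when $z$ is not one of them, that is, when $z$ is equivalent to $m$.

But $\psi_m$ has infinite domain. By the choice of $q$, the program $z$ is therefore equivalent to $m$ exactly when $Q(e,a,m,z)$ fails. This is a contradiction. So $j<z\le D(m)$. ∎

In the function setting the claim completes the proof.

In the language setting we must also deal with finite languages. Define a partial $K$-recursive function $G$. On input $j$, it runs the following two searches in parallel and uses the one that ends first.

1. Search for $s$ with $W_j^\psi=W_j^{\psi,s}$. If one is found, return the least $\psi$-grammar for this finite set. This is possible because equality of an r.e. set with a given finite set is decidable from $K$.
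2. Search for witnesses that every $x$ with $D(x)<j$ is inequivalent to $j$. All such $x$ are below $j$. If the witnesses are found, return $j$.

Let $L\in\mathcal T$ have minimal grammar $m$, and let $j$ be its grammar of rank $h(m)$. If $L$ is finite, the first search ends. If $L$ is infinite, the second ends, provided every grammar $x$ for $L$ satisfies $D(x)\ge j$. To ensure this, replace $D$ throughout by its running maximum $x\mapsto\max_{y\le x}D(y)$. Claim 23 remains true, and now $D(x)\ge D(m)>j$ for every grammar $x$ for $L$.

If the first search is used, $G(j)=m$. If the second is used, $G(j)=j$, and $j\le D(m)$ because $m$ is equivalent to $j$. In both cases $G(j)$ is a grammar for $L$ that is at most $D(m)$.

By (F3), choose a recursive $g$ with $\lim_s g(j,s)=G(j)$ on the domain of $G$. The machine $\sigma\mapsto g(\mathbf M_e(\sigma),|\sigma|)$ witnesses $\mathcal T\in D\text{-}\mathbf{TxtMex}_\psi$. ∎

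By Theorem 21, $D\text{-}\mathbf{Mex}_\psi$ is a proper part of **Mex**. This answers both forms of the question.

**Corollary 24** *For every acceptable programming system $\psi$,*
$$\bigcup_{h\in\mathcal R^+}h\text{-}\mathbf{Min}_\psi\subset\mathbf{Mex}
\qquad\text{and}\qquad
\bigcup_{h\in\mathcal R^+}h\text{-}\mathbf{TxtMin}_\psi\subset\mathbf{TxtMex}.$$

## 8 Conclusion

The dependence on the programming system found in [6, 10, 12] cannot be removed by a better choice of size restriction. A standard that accepts minimal programs and reduces inferring power in some acceptable system must be system dependent. The same alternative holds within the Kolmogorov numberings. Criteria such as **Mex** avoid it by letting the standard vary with the class to be learned, and Theorem 21 shows that **Mex** cannot be defined otherwise.

Two questions remain. Theorem 19 determines the Turing degrees of the independent size bounds, but not the exact growth condition that makes a bound independent. Also, the proof of Theorem 9 relies on the learner having a single final program. We do not know whether the law holds for learners that may vacillate among finitely many permitted grammars.
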